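# Limits of the efficacy of multi-task learning with a fixed number of tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fang, Lu and Gao conjectured that multi-task learning (MTL) with a fixed number of tasks improves only the factor in front of the convergence rate of the excess misclassification error. This paper disproves the conjecture and determines the largest improvement that any algorithm can obtain. When the input distributions overlap, every multi-task algorithm can be converted into single-task algorithms that see no data from the other tasks. If the former has rate $N^{-a}$, the latter have rate $m^{-b}$ up to an explicit logarithm, where

$$b=\frac{a}{(2-\beta)a+\max\{1-a,\omega\}}.$$

Here $\beta$ is the Bernstein exponent, and $\omega$ measures the complexity of the noise levels and of the covariate shift. Nothing is assumed about the relation between the Bayes rules. The exponent and the logarithm are optimal for all parameter values. For a common input distribution and $a<1$, the conjecture is therefore true under constant positive label noise, false by a logarithm without noise, and false by a power under Massart noise. We also construct a one-dimensional problem on which the multi-task SVM, with a Gaussian kernel and fixed parameters, has rate $N^{-7/8}$ on both tasks, while no single-task algorithm has a rate better than $m^{-5/6}$ on either.

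## I. Introduction

Related prediction problems are often trained together so that each can use the examples of the others. In many applications there are only a few such problems, and data keep arriving for each of them. It then matters whether joint training saves a constant fraction of the data or changes the order of the sample size.

Several forms of this question have been studied. Baxter [3] and Maurer et al. [4] showed that the cost of learning a shared representation is divided among the tasks. Solnon [5] compared multi-task and single-task oracle risks in kernel ridge regression, and Ashton and Sollich [6] approximated the learning curves of multi-task Gaussian processes. Hanneke and Kpotufe [7], [8] obtained minimax rates in terms of transfer exponents for tasks that share an optimal classifier in a VC class. They observed that source examples can be more informative than target examples. Hanneke and Xu [9] strengthened the limits on adaptation in that model. Xiang et al. [10] found linked estimation problems in which two samples together give a better rate than either one alone.

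Each of these works starts from a particular relation between the tasks. Chen et al. [1] proposed a principle that would hold in general. They found the same error bound for the multi-task SVM (M-SVM) of Evgeniou and Pontil [2] as for the ordinary SVM. They conjectured that, with the number of tasks fixed, MTL improves the *pre-convergence-rate (PCR) factor* and leaves the rate unchanged. They supported this by a one-dimensional calculation and by experiments, and asked for a proof in general MTL frameworks.

This paper answers that question. First, we bound the advantage of an arbitrary multi-task algorithm in terms of its own learning curve (Theorem 1). Second, we show that the bound is attained, up to constants, for every regular learning curve and every noise regime considered (Theorem 2). These two results identify exactly the regimes in which the proposed principle holds. Third, we show that the conjecture fails for the Gaussian M-SVM itself, even when the tasks have the same input distribution and the same Bayes rule (Theorem 3). Finally, we prove a version of the principle for the logarithmic loss that needs no noise condition (Theorem 4).

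Our conversion builds on classical ideas. Benedek and Itai [11] obtained a cover of a concept class by running a learner on all labelings of a sample. Dawid [12] turned sequential predictions into a probability model. Haussler et al. [13] and Yang and Barron [14] related learning curves to information. We use a multi-task algorithm to generate artificial data for all the tasks, and measure the information that separates these data from real data.

Section II gives the setting and the conversion. Section III states the general bounds, and Section IV treats the M-SVM and the logarithmic loss. Sections V and VI contain the discussion and conclusions. The longer proofs are in the appendix.

## II. Method

### A. Problem settings and notations

We use the sampling model of [1]. Examples $(t,x,y)\in\{1,\dots,T\}\times X\times\{-1,1\}$ are drawn independently from a law $P$. Task $t$ has frequency $p(t)>0$, input distribution $\mu_t$, and regression function $\eta_t(x)=P(y=1\mid t,x)$. Its Bayes rule is $f_t^*=\operatorname{sgn}(2\eta_t-1)$, with $\operatorname{sgn}0=1$. Its **noise level** is $\nu(t,x)=\min\{\eta_t(x),1-\eta_t(x)\}$. The excess misclassification error of a classifier $g$ is

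$$\mathcal E_t(g)=\int(1-2\nu(t,x))\,\mathbf 1\{g(x)\ne f_t^*(x)\}\,\mu_t(dx).$$

A multi-task algorithm $A$ maps a list $S$ of examples to classifiers $A_1(S),\dots,A_T(S)$. With $S_N\sim P^N$, its learning curve is

$$e_A(N)=\sum_t p(t)\,\mathbb E\,\mathcal E_t(A_t(S_N)).$$

Independent learning uses $T$ algorithms, each receiving $m$ examples of its own task only, and its error is averaged in the same way. Algorithms are measurable and may be randomized.

An **environment** $\mathcal P$ is any set of laws $P$. It can express shared features, nearby parameters, or any other relation between tasks. We write $R_M(N)=\inf_A\sup_{P\in\mathcal P}e_A(N)$, and $R_S(m)$ for the corresponding minimax error of independent learning. Both kinds of algorithm may depend on $\mathcal P$.

Put $u(t,x)=T\,P(t\mid x)$. We consider the following conditions on every $P\in\mathcal P$.

- **(A1) Overlap.** $\kappa^{-1}\le u(t,x)\le\kappa$.
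- **(A2) Bernstein condition.** $\mu_t(g\ne f_t^*)\le c_\beta\,\mathcal E_t(g)^\beta$ for all $t$ and $g$, where $\beta\in[0,1]$ and $c_\beta\ge1$.
- **(A3) Noise floor.** $\nu(t,x)\ge\nu_0$, where $\nu_0\in[0,1/4]$.

Equal frequencies and a common input distribution give $u\equiv1$. Condition (A2) is Massart's condition for $\beta=1$ [16], Tsybakov's for $0<\beta<1$ [17], and vacuous for $\beta=0$. Condition (A3) is vacuous for $\nu_0=0$.

We also need the complexity of the pair $(u,\nu)$. Call $(u^\circ,\nu^\circ)$ admissible if $u^\circ\in[\kappa^{-1},\kappa]$, $\sum_tu^\circ(t,x)=T$, and $\nu^\circ\in[0,1/2]$. A $\delta$-net is a finite set $V$ of admissible pairs such that, for every $P\in\mathcal P$, some member satisfies $|u-u^\circ|\le\delta$ and $|\sqrt\nu-\sqrt{\nu^\circ}|\le\delta$ almost surely. Define

$$\Omega(N)=1+\inf\{\log|V|+N\delta^2:\ \delta\ge0,\ V\text{ is a }\delta\text{-net}\}.$$

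This quantity does not involve the Bayes rules. It equals $1$ if $u$ and $\nu$ are known, and is $O(\log N)$ if they are unknown but do not depend on $x$. A net with one element shows that $\Omega(N)\le1+\kappa^2N$ always. Thus the condition $\Omega(N)=O(N^\omega)$, $\omega\in[0,1]$, is vacuous for $\omega=1$.

The letters $c,C$ denote positive constants that may change between occurrences. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, and $Q[F]$ for the mean of $F$ under $Q$.

### B. The conversion method

Suppose that $e_A(k)\le r(k)$ for all $k\ge0$ and all $P\in\mathcal P$, where $r$ is nonincreasing with values in $(0,1]$. Fix a task $t$, an integer $N\ge1$, and a $\delta$-net $V$ with $\log|V|+N\delta^2\le\Omega(N)$. If $A$ is randomized, draw its seed once and keep it fixed.

The learner for task $t$ sets aside

$$n=\lceil4\kappa^2N+16\kappa^2\log(1/r(N))\rceil$$

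of its own inputs and ignores their labels. It considers the following random construction of an artificial multi-task sample $S$. Choose $(u^\circ,\nu^\circ)$ uniformly from $V$ and start with $S$ empty. Visit the inputs in order, until $|S|=N$ or they run out. At input $x$, with $k=|S|$:

1. Assign $x$ to task $s$ with probability
$$\pi^\circ(s\mid x)=\frac{u^\circ(s,x)}{2\kappa T\,u^\circ(t,x)},\qquad s=1,\dots,T.$$
Discard it with the remaining probability, which is at least $1/2$.
2. If $x$ is assigned to $s$, let $y$ be the prediction $A_s(S)(x)$, flipped with probability
$$q=\min\Big\{\tfrac12,\ \big(\sqrt{\nu^\circ(s,x)}+\delta+\sqrt{r(k)}\big)^2\Big\}.\tag{1}$$
Append $(s,x,y)$ to $S$.

Let $\Pi$ be the law of the final classifier $A_t(S)$, given the inputs and the seed. It has finite support. The learner takes $m'$ fresh examples of its own task and draws its output from

$$\widehat Q(g)\ \propto\ \Pi(g)\exp\Big(-\xi\sum_{i=1}^{m'}\mathbf 1\{g(x_i)\ne y_i\}\Big),\tag{2}$$

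where $\xi\in(0,1]$ is chosen below.

## III. Asymptotic Performance of MTL

### A. Error analysis

Define

$$\psi(v)=v\log\frac4{v+\nu_0},\qquad \Psi(N)=\sum_{k=0}^{N-1}\psi(r(k)).$$

Note that $\psi(v)\ge v$ on $(0,1]$. The first lemma says that $\Pi$ is close in relative entropy to a distribution that performs as well as MTL on real data.

**Lemma 1.** *Assume (A1) and (A3). For every $P\in\mathcal P$ there is a distribution $Q$ on classifiers, depending on $P$, the $n$ inputs and the seed, such that*

$$\mathbb E\,Q[\mathcal E_t]\le\mathbb E\,\mathcal E_t(A_t(S_N))+r(N),\qquad \mathbb E\,\mathrm{KL}(Q\|\Pi)\le C_\kappa\big(\Psi(N)+\Omega(N)\big).$$

The second lemma is a standard inequality for exponential weights; see [15].

**Lemma 2.** *Assume (A2). For fixed $\Pi$ and $Q$, the error $e=\mathbb E\,\widehat Q[\mathcal E_t]$ satisfies*

$$e\le Q[\mathcal E_t]+\xi c_\beta e^\beta+\frac{\mathrm{KL}(Q\|\Pi)}{\xi m'}.$$

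Both lemmas are proved in the appendix. Together they give the main upper bound.

**Theorem 1.** *Assume (A1)–(A3), and let some multi-task algorithm have learning curve at most $r$ on $\mathcal P$. Then, for every $N\ge1$,*

$$R_S(m)\le6\,r(N)\qquad\text{whenever}\qquad m\ge C\,\frac{\Psi(N)+\Omega(N)}{r(N)^{2-\beta}}.\tag{3}$$

*The constant $C$ depends only on $\kappa$ and $c_\beta$.*

*Proof.* Put $\varepsilon=r(N)$ and $B=C_\kappa(\Psi(N)+\Omega(N))$. Choose $\xi=\varepsilon^{1-\beta}/(2c_\beta)$ and $m'=\lceil B/(\xi\varepsilon)\rceil$. Apply Lemma 2 to the distribution $Q$ of Lemma 1. Average over the inputs, the seed, and the tasks with weights $p(t)$. By concavity of $v\mapsto v^\beta$, the average error $\bar e$ satisfies

$$\bar e\le3\varepsilon+\tfrac12\varepsilon^{1-\beta}\bar e^{\,\beta}\le3\varepsilon+\tfrac12\max\{\varepsilon,\bar e\}.$$

Hence $\bar e\le6\varepsilon$. Since $\Psi(N)\ge N\varepsilon$ and $\Omega(N)\ge1$, the total sample size $n+m'$ is within the bound in (3). ∎

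Every term of (3) is necessary. Call $r$ **regular** if the following hold:

- $r(0)=1$, and $r(2k+1)\ge r(k)/L$ for all $k$ and some $L\ge2$;
- either $r(k)\ge1/(k+1)$ for all $k$, or $\Psi$ is bounded.

Every power $r(k)=(k+1)^{-a}$, $a>0$, is regular.

**Theorem 2.** *Let $T\ge2$, $\beta,\omega\in[0,1]$ and $\nu_0\in[0,1/4]$, and let $r$ be regular. There is an environment with $u\equiv1$, satisfying (A2) with $c_\beta=6$ and (A3), such that $\Omega(N)\le CN^\omega$ and $R_M(N)\le Cr(N)$ for all $N\ge1$, while*

$$R_S(m)\ge c\,r(N)\qquad\text{whenever}\qquad m\le c\,\frac{\Psi(N)+N^\omega}{r(N)^{2-\beta}}.$$

*The lower bound holds for each task separately. The constants depend only on $T$, $r$, $\omega$ and $\nu_0$. If $\beta=1$ and $\omega=0$, the noise level is identically $\nu_0$.*

The proof is in the appendix. For polynomial rates the two theorems give the following answer.

**Corollary.** *Let $T\ge2$ and $a>0$. Consider the environments satisfying (A1)–(A3), $\Omega(N)=O(N^\omega)$ and $R_M(N)=O(N^{-a})$. Put*

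$$b=\frac a{(2-\beta)a+\max\{1-a,\omega\}},\qquad \iota=\mathbf 1\{\nu_0=0,\ a+\omega\le1\}+\mathbf 1\{a=1,\ \omega=0\}.$$

*Every such environment has*

$$R_S(m)=O\big(((\log m)^\iota/m)^b\big),$$

*and one of them attains this order. In particular, $R_S(m)=O(m^{-a})$ holds for all of them if and only if*

$$\beta=1,\qquad\nu_0>0,\qquad a<1,\qquad a+\omega\le1.\tag{4}$$

*Proof.* Let $r(k)\asymp(k+1)^{-a}$. If $\nu_0>0$, then $\Psi(N)$ has order $N^{1-a}$, $\log N$ or $1$, according as $a<1$, $a=1$ or $a>1$. If $\nu_0=0$, the first two orders gain a factor $\log N$. Hence $(\Psi(N)+N^\omega)/r(N)^{2-\beta}\asymp N^{a/b}(\log N)^\iota$. Invert this relation in Theorems 1 and 2. Condition (4) is equivalent to $b=a$ and $\iota=0$. ∎

Table I lists the main cases.

**Table I.** The slowest possible optimal single-task rate when $u\equiv1$ and MTL has rate $N^{-a}$, $0<a<1$.

| Label noise | Single-task rate |
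|---|---|
| Constant level $\nu_0\in(0,1/4]$ | $m^{-a}$ |
| None | $(\log m/m)^a$ |
| Massart, with $\Omega(N)=O(N^\omega)$ and $\omega>1-a$ | $m^{-a/(a+\omega)}$ |
| Massart | $m^{-a/(1+a)}$ |
| Tsybakov, with exponent $\beta$ | $m^{-a/(1+(2-\beta)a)}$ |
| Arbitrary | $m^{-a/(1+2a)}$ |

### B. Important remarks

*1) Where does a better rate come from?* Each inequality in (4) excludes one mechanism. If $\beta<1$, a decision may be hidden by noise in one task and clearly visible in another. If $\nu_0=0$, a rare mistake can reveal about $\log(1/r)$ bits. If $a\ge1$, the information collected early, $\sum_{k<N}r(k)$, is of larger order than $Nr(N)$. If $a+\omega>1$, the noise level of one task can carry more information than its decisions do.

*2) How much can the PCR factor improve?* Assume (4), equal frequencies, $\Omega(N)=o(N^{1-a})$, and $R_M(N)\le c_MN^{-a}$ for all $N\ge1$. Theorem 1 gives $R_S(m)\le Cc_Mm^{-a}$ for large $m$, with $C$ independent of $T$ and $c_M$. With $m$ examples per task on average, the multi-task bound is $c_M(Tm)^{-a}$. The ratio of the two bounds is $CT^a$. Pooling $T$ identical tasks already gains $T^a$, so in this regime no relation between tasks gains more than a constant multiple of that.

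*3) MTL cannot turn a logarithmic rate into a polynomial one.* Under (A1) alone, Theorem 1 gives $R_S(m)\le6r(N)$ for $m\ge CN/r(N)^2$. A polynomial multi-task rate therefore implies a polynomial minimax rate for independent learning.

*4) Overlap cannot be dropped.* Take two equally frequent tasks. Let task 1 be an arbitrary noiseless problem on the positive integers. Let task 2 have label $1$ at the single input $\sum_i3^{-i}\mathbf 1\{f_1^*(i)=1\}$. One example of task 2 reveals $f_1^*$. Thus $R_M(N)\le2^{-N}$, while $R_S(m)$ does not tend to zero.

## IV. Case Studies

### A. The Gaussian M-SVM improves the convergence rate

Theorem 2 uses a decoder designed for its environment. We now turn to the algorithm for which the conjecture was made. Let $m_t$ be the number of examples of task $t$ among the $N$ examples. The M-SVM of [1, Eq. (2)] outputs the signs of $f_t=f_0+g_t$, where $f_0,g_1,\dots,g_T\in\mathcal H_K$ minimize

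$$\sum_{i=1}^N\big(1-y_if_{t_i}(x_i)\big)_++\lambda_1\sum_{t=1}^T\frac{m_t}N\|g_t\|_K^2+\lambda_2\|f_0\|_K^2.\tag{5}$$

Fix any $\lambda_1,\lambda_2,\sigma>0$, and let $K(x,x')=\exp(-(x-x')^2/(2\sigma^2))$ on $\mathbb R$. Take two tasks with $p(1)=p(2)=1/2$. For integers $\ell\ge\ell_0$ put

$$h_\ell=2^{-\ell},\qquad w_\ell=c_*h_\ell^{14},\qquad\gamma_\ell=h_\ell^{7/2},$$

where $c_*$ makes $\sum_\ell33w_\ell=1$. Given signs $\theta=(\theta_\ell)$, define $P_\theta$ by placing the following cluster of three points at each $\ell$.

| Point | $\ell^2-h_\ell$ | $\ell^2$ | $\ell^2+h_\ell$ |
|---|---|---|---|
| Mass in both tasks | $16w_\ell$ | $w_\ell$ | $16w_\ell$ |
| Mean label in the task $t\equiv\ell\pmod2$ | $-1/2$ | $\theta_\ell\gamma_\ell$ | $1/2$ |
| Mean label in the other task | $-1/2$ | $\theta_\ell$ | $1/2$ |

The two tasks have the same input distribution and the same Bayes rule.

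**Theorem 3.** *If $\ell_0$ is large enough in terms of $\lambda_1,\lambda_2,\sigma$, the following hold.*

*(i) For every $\theta$ and $N\ge1$, the M-SVM has expected excess error at most $CN^{-7/8}$ on both tasks.*

*(ii) Let the signs be independent and uniform. On each task, every single-task algorithm $\hat g_m$ has expected excess error at least $cm^{-5/6}$ on average over $\theta$, for all $m\ge1$. Moreover, for almost every fixed $\theta$,*

$$\limsup_{m\to\infty}m^{5/6}\,\mathbb E\,\mathcal E_t(\hat g_m)>0.$$

*(iii) There is also an environment on $X=[-1,1]$, in which the two tasks share their input distribution and Bayes rule, such that the M-SVM has worst-case error $O(N^{-7/8})$ and $R_S(m)\ge cm^{-5/6}$.*

That a less noisy task can help a noisier one was noted in [7]. The difficulty is to make (5) use this help, since, as observed in [1], the loss eventually dominates the coupling. In our example the noisy outer points fix both functions at $-1$ and $1$. Moving the middle value then costs order $h_\ell^{-4}$ in squared norm. This keeps the coupling effective until the noisy task has enough examples to decide alone. On each cluster the interaction eventually becomes irrelevant, but at every large sample size it is decisive on some clusters.

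### B. Algorithms that estimate probabilities

Many MTL methods, including logistic models with shared sparsity or shared features, output estimates $\hat\eta_t(x)\in(0,1)$. Their excess logarithmic loss is $\int\mathrm{kl}(\eta_t\|\hat\eta_t)\,d\mu_t$. Let $\Omega_u$ be defined like $\Omega$, with nets for $u$ only.

**Theorem 4.** *Assume only (A1). Suppose that a multi-task algorithm has expected average excess logarithmic loss at most $r(k)$ after $k$ examples, for all $k\ge0$ and $P\in\mathcal P$. Then independent learning attains expected average excess logarithmic loss at most $3r(N)$ whenever*

$$m\ge C_\kappa\,\frac{\sum_{k<N}r(k)+\Omega_u(N)}{r(N)}.$$

For a common input distribution and $r(k)\asymp(k+1)^{-a}$ with $a<1$, the right side is $O(N)$. For such rates the principle of [1] thus holds for probability estimation under arbitrary noise and arbitrary task relations.

## V. Discussion

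The conversion concerns sample size only. The support of $\Pi$ can be exponentially large, and the method needs the bound $r$ and the net $V$. It does not say that a standard single-task method matches its multi-task version, and it leaves room for computational advantages of MTL.

The environments of Theorem 2 are built to be extremal. They show that no better general bound exists, but a particular model may have a much smaller gain, as the example in [1] does. We also do not claim that the exponents of Theorem 3 give the largest gain available to the Gaussian M-SVM. Finding that gain is a natural next problem.

## VI. Conclusions

A fixed number of tasks can improve the convergence rate, and the Gaussian M-SVM with fixed parameters can achieve such an improvement. Under overlap, the accuracy that MTL guarantees with $N$ examples can be matched, up to a constant, with order $(\Psi(N)+\Omega(N))/r(N)^{2-\beta}$ examples of each task alone. This order is optimal. For polynomial rates, the gain is guaranteed to be confined to the PCR factor exactly in the regime (4).

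## Appendix

### A. Proofs

**The proof of Lemma 1.** Run the construction of Section II-B with two changes. Use the true $u$ in Step 1, giving probabilities $\pi(s\mid x)$, and draw the label in Step 2 from $P(y\mid s,x)$. Call this the true process, and let $Q$ be the conditional law of its output.

Extend the inputs to an infinite independent sequence. Let $\bar\mu$ be the law of $x$ under $P$. Since $\mu_t(dx)\propto u(t,x)\bar\mu(dx)$, we have

$$\pi(s\mid x)\,\mu_t(dx)\propto u(s,x)\,\bar\mu(dx).$$

The accepted triples are therefore independent with law $P$. Each input is accepted with probability at least $1/(2\kappa^2)$. The expected number of visited inputs is thus at most $2\kappa^2N$. Without stopping, the expected number of acceptances among $n$ inputs is at least $2N+8\log(1/r(N))$. By the Chernoff bound, fewer than $N$ are accepted with probability at most $r(N)$. Since $\mathcal E_t\le1$, the first inequality follows.

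For the second, choose the member $(u^\circ,\nu^\circ)$ of $V$ that approximates $(u,\nu)$. By data processing, $\mathrm{KL}(Q\|\Pi)$ is at most $\log|V|$ plus the relative entropy between the full records of the true process and of the artificial process for this member. We apply the chain rule to the latter.

In Step 1, $|\pi(s\mid x)/\pi^\circ(s\mid x)-1|\le2\kappa^3\delta$, and the probability of discarding is at least $1/2$. Bounding relative entropy by the $\chi^2$ divergence, each visited input contributes at most $4\kappa^6\delta^2$. The expected total is at most $8\kappa^8N\delta^2$.

In Step 2, suppose that $|S|=k$ and write $\nu=\nu(s,x)$. By (1), $0\le\sqrt q-\sqrt\nu\le2\delta+\sqrt{r(k)}$. Hence

$$\mathrm{kl}(\nu\|q)\le\frac{(q-\nu)^2}{q(1-q)}\le8(\sqrt q-\sqrt\nu)^2\le64\delta^2+16r(k).$$

This is the contribution of the label if $A_s(S)(x)=f_s^*(x)$. Otherwise the contribution is

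$$\mathrm{kl}(1-\nu\|q)=\mathrm{kl}(\nu\|q)+(1-2\nu)\log\frac{1-q}q.$$

Since $q\ge\min\{1/2,\nu_0+r(k)\}$, the logarithm is at most $\log(4/(r(k)+\nu_0))$. In the infinite true process, the $(k+1)$st accepted pair $(s,x)$ is independent of the preceding triples, so

$$\mathbb E\big[(1-2\nu(s,x))\,\mathbf 1\{A_s(S)(x)\ne f_s^*(x)\}\big]=e_A(k)\le r(k).$$

The $(k+1)$st label thus contributes at most $64\delta^2+17\psi(r(k))$ in expectation. Stopping after $n$ inputs only removes nonnegative terms. Summing over $k<N$ completes the proof. ∎

**The proof of Lemma 2.** Let $Z_i(g)=\mathbf 1\{g(x_i)\ne y_i\}-\mathbf 1\{f_t^*(x_i)\ne y_i\}$ and $Z=\sum_iZ_i$. Then $\mathbb EZ_i=\mathcal E_t$ and $\mathbb EZ_i^2\le c_\beta\mathcal E_t^\beta$. The inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ gives, for each $g$,

$$\mathbb E\exp\big(m'\xi\mathcal E_t(g)-m'\xi^2c_\beta\mathcal E_t(g)^\beta-\xi Z(g)\big)\le1.$$

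Integrate over $\Pi$ and apply the variational formula for relative entropy and Jensen's inequality. This yields

$$m'\,\mathbb E\,\widehat Q\big[\xi\mathcal E_t-\xi^2c_\beta\mathcal E_t^\beta\big]\le\mathbb E\big(\xi\widehat Q[Z]+\mathrm{KL}(\widehat Q\|\Pi)\big).$$

The distribution (2) minimizes the expression inside the last expectation. The right side is therefore at most $m'\xi Q[\mathcal E_t]+\mathrm{KL}(Q\|\Pi)$. Finally, $\mathbb E\,\widehat Q[\mathcal E_t^\beta]\le e^\beta$ by concavity. ∎

Both lower bounds use the following instance of Le Cam's two-point method.

**Lemma 3.** *Suppose that two single-task laws differ only at an atom of mass $w$, where their mean labels are $\gamma$ and $-\gamma$, with $\gamma>0$. If $mw\gamma^2\le1/4$, then for any algorithm the two probabilities of disagreeing with the Bayes rule at that atom sum to at least $1/4$.*

*Proof.* The Hellinger affinity of the two laws is $1-w+w\sqrt{1-\gamma^2}\ge1-w\gamma^2$. By Le Cam's inequality, the sum of the error probabilities is at least $\frac12(1-w\gamma^2)^{2m}\ge1/4$. ∎

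**The proof of Theorem 2.** For each $N\ge1$ we build a family $\mathcal P_N$ on a finite set $X_N$. The sets $X_N$ are disjoint, and $\mathcal P=\bigcup_N\mathcal P_N$. Each task displays one message in an easily readable form, and needs the message displayed by the next task.

*Step 1: construction.* Put $\varepsilon=r(N)$ and $c_0=1/12$. If $r(k)\ge1/(k+1)$ for all $k$, let $J$ be the least integer with $2^{-J}\le r(N-1)$. Otherwise let $J=0$. For $0\le j\le J$ define

$$n_j=\#\{0\le k<N:r(k)\ge2^{-j}\},\qquad b_j=\lceil n_j2^{-j}\rceil.$$

In both cases $n_j\ge\min\{N,2^j\}$ and $2^j\le2N$. Hence $n_j2^{-j}\ge1/2$ and $b_j\le2n_j2^{-j}$. Let $s_j\ge1$ be the largest integer with

$$2^{s_j}-1\le\max\big\{1,\ (4(2^{-j}+\nu_0))^{-1/4}\big\}.\tag{6}$$

Then $2^{s_j}\le2\cdot2^{j/4}$ and $s_j\ge c\log(4/(2^{-j}+\nu_0))$. Put $d=\lceil N^\omega\rceil$ if $\omega>0$ and $d=0$ otherwise, and let $D=d+\sum_jb_js_j$.

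A member of $\mathcal P_N$ is specified by messages $\theta^1,\dots,\theta^T\in\{-1,1\}^D$. The tasks are equally frequent and share an input distribution with four kinds of points.

- *Blocks.* For each $j$ there are $b_j$ blocks of $2^{s_j}$ points, each point of mass $c_0/n_j$. In task $t$, a group of $s_j$ bits of $\theta^t$ selects one point of the block to have Bayes label $1$. The other points have Bayes label $-1$. The noise level is $\nu_0$.
- *Noise points.* There are $d$ points, each of mass $c_0/d$, with Bayes label $1$. Their noise levels in task $t$ are $(5\pm N^{(\omega-1)/2})/16$. The signs are the remaining $d$ bits of $\theta^t$.
- *Hidden points.* There are $D$ points, each of mass $c_0\varepsilon^\beta/D$. In task $t$ the $i$th has mean label $\gamma\theta_i^{t+1}$, where $\gamma=(1-2\nu_0)\varepsilon^{1-\beta}$ and $\theta^{T+1}=\theta^1$.
- One last point has the remaining mass, Bayes label $1$ and noise level $\nu_0$.

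The blocks have total mass at most $4c_0\sum_j2^{-3j/4}<10c_0$, so the remaining mass is positive.

*Step 2: the assumptions.* Condition (A3) is clear. Outside the hidden points the noise level is at most $3/8$, so the mass on which $g\ne f_t^*$ there is at most $4\mathcal E_t(g)$. The corresponding mass $v$ on the hidden points is at most $\varepsilon^\beta$, whence

$$v\le(v\varepsilon^{1-\beta})^\beta\le(2\gamma v)^\beta\le2\mathcal E_t(g)^\beta.$$

This proves (A2) with $c_\beta=6$.

If $\omega=0$, the noise level is a known function and $\Omega\equiv1$. Otherwise, to bound $\Omega(n)$, take the at most $n2^{T\lceil n^\omega\rceil}$ noise functions of $\mathcal P_1,\dots,\mathcal P_n$. Add the function that has the value $5/16$ at all noise points and the prescribed values elsewhere. This is a net of radius at most $n^{(\omega-1)/2}$, so $\Omega(n)\le Cn^\omega$.

*Step 3: multi-task learning.* Given $k$ examples, the learner treats each $X_N$ separately. It decodes every block and noise point by maximum likelihood, and outputs the Bayes rules of the decoded messages.

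Let $z=2\sqrt{\nu_0(1-\nu_0)}\le\sqrt3/2$, with the convention $0^0=1$. Consider a block of level $j$ in one task, and suppose that its selected point is observed $i$ times. By the Bhattacharyya and union bounds, the conditional probability of a decoding error is at most

$$\min\{1,(2^{s_j}-1)z^i\}\le z^{i/2}.$$

Here we used $(2^{s_j}-1)\sqrt z\le1$, which follows from (6). The count $i$ is binomial with parameters $k$ and $c_0/(Tn_j)$. The error probability is therefore at most $e^{-ck/n_j}$.

For a noise point, the two hypotheses have affinity at most $1-cN^{\omega-1}/d\le1-c/N$ per example. Since $n_j\le N$, every message bit is wrong with probability at most $e^{-ck/N}$. A wrongly decoded block causes errors at two of its points. Consequently

$$e_A(k)\le\sum_{j=0}^J2^{-j}e^{-ck/n_j}+r(N)e^{-ck/N}.\tag{7}$$

Put $\varsigma=\log_2L$. Regularity gives $r(n)\le L((k+1)/(n+1))^\varsigma r(k)$ for $n\le k$. Together with monotonicity, this bounds the last term of (7) by $Cr(k)$. The terms with $2^{-j}\le r(k)$ sum to at most $2r(k)$. For the others, $n_j\le k$ and

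$$x_j:=\frac{2^{-j}}{r(k)}\le\frac{r(n_j-1)}{r(k)}\le L\Big(\frac{2k}{n_j}\Big)^\varsigma.$$

They sum to at most $r(k)\sum_jx_j\exp(-cx_j^{1/\varsigma})\le Cr(k)$, because the $x_j$ form a geometric progression. Thus $R_M(k)\le Cr(k)$.

*Step 4: independent learning.* Put the uniform prior on $\mathcal P_N$. The bit $\theta_i^{t+1}$ affects task $t$ only at the $i$th hidden point. If $m\le D/\varepsilon^{2-\beta}$, Lemma 3 applies to each hidden point. The average excess error on task $t$ is then at least $c_0\varepsilon^\beta\gamma/8\ge c_0\varepsilon/16$.

It remains to check that $D\ge c(\Psi(N)+N^\omega)$. We have $D\ge N^\omega\ge1$, which suffices when $\Psi$ is bounded. In the other case, every $k<N$ satisfies $2^{-j}\le r(k)<2^{1-j}$ for some $j\le J$. Since $\psi(v)/v$ decreases,

$$\Psi(N)\le2\sum_jn_j\psi(2^{-j})\le C\sum_jb_js_j\le CD.\qquad∎$$

**The proof of Theorem 3.** In Steps 1–3 the constants depend only on $\lambda_1,\lambda_2,\sigma$. We work on the event $m_1,m_2\ge N/3$, whose complement has probability at most $2e^{-cN}$.

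Let $n_{t,x}^\pm$ count the examples $(t,x,\pm1)$, and put $H_{t,x}(v)=n_{t,x}^+(1-v)_++n_{t,x}^-(1+v)_+$. The optimality conditions of (5) are

$$f_t=\sum_s\Gamma_{ts}\sum_x\alpha_{s,x}K(x,\cdot),\qquad\alpha_{t,x}\in-\partial H_{t,x}(f_t(x)),\tag{8}$$

where

$$\Gamma_{ts}=\frac1{2\lambda_2}+\frac{N}{2\lambda_1m_t}\mathbf 1\{s=t\}.$$

The entries and eigenvalues of $\Gamma$ lie between positive constants, and its diagonal entries exceed the off-diagonal one. Any $\alpha\in-\partial H(v)$ satisfies $\alpha v\le|\alpha|\le n^++n^-$, and $\alpha\ge n^+-n^-$ if $v<1$. Moreover,

$$-\partial H(1)=[-n^-,\,n^+-n^-],\qquad-\partial H(-1)=[n^+-n^-,\,n^+].\tag{9}$$

*Step 1: the clusters almost decouple.* Let $G$ be the Gram matrix of a cluster with spacing $h$, and put $k=e^{-h^2/(2\sigma^2)}$. For a vector $g=(g_-,g_0,g_+)$, the Schur complement formula gives

$$g^\top G^{-1}g=\frac{(g_+-g_-)^2}{2(1-k^4)}+\frac{(g_++g_-)^2}{2(1+k^4)}+\frac{\big(g_0-\varrho(g_++g_-)\big)^2}\tau,\tag{10}$$

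where

$$\varrho=\frac k{1+k^4}\le1,\qquad\tau=\frac{(1-k^2)^2}{1+k^4}\asymp h^4.$$

In particular $G\succeq ch^4I$.

Let $\alpha^\ell\in\mathbb R^6$ be the coefficients of cluster $\ell$ in (8). The six values of $f_1,f_2$ on this cluster equal $(\Gamma\otimes G)\alpha^\ell+\phi^\ell$, where $\phi^\ell$ comes from the other clusters. Points of distinct clusters $\ell,\ell'$ are at distance at least $\max\{\ell,\ell'\}$. The kernel between them is thus at most $\epsilon_\ell\epsilon_{\ell'}$, where $\epsilon_\ell=e^{-\ell^2/(4\sigma^2)}$.

Put $W=\sum_\ell\epsilon_\ell\|\alpha^\ell\|_1$, a finite sum. Then $\|\phi^\ell\|_\infty\le C\epsilon_\ell W$. Summing $\alpha v\le|\alpha|$ over a cluster gives

$$ch_\ell^4\|\alpha^\ell\|_1^2\le\|\alpha^\ell\|_1\big(1+\|\phi^\ell\|_\infty\big).$$

Hence $W\le C(1+W)\sum_{\ell\ge\ell_0}16^\ell\epsilon_\ell\le(1+W)/2$ for large $\ell_0$. It follows that $W\le1$ and, for large $\ell_0$, that $\|\phi^\ell\|_\infty\le h_\ell^4$ for every $\ell$.

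*Step 2: the outer values are $-1$ and $1$.* Fix a cluster, drop its index, and put $n=Nw$. By (8), the six values form the unique minimizer of

$$\sum_{t,x}H_{t,x}(v_{t,x})+\tfrac12(v-\phi)^\top(\Gamma\otimes G)^{-1}(v-\phi).$$

Let $v$ instead minimize this function subject to $v_{t,\pm}=\pm1$, and put $\alpha=(\Gamma\otimes G)^{-1}(v-\phi)$. The two middle coordinates satisfy the subgradient condition in (8). Differentiating (10) gives

$$v_{\cdot,0}=\zeta+\tau\Gamma\alpha_{\cdot,0},\qquad\|\zeta\|_\infty\le C\tau,\qquad|\alpha_{t,\pm}|\le|\alpha_{t,0}|+C_1h^{-2},\tag{11}$$

where $\zeta_t=\phi_{t,0}-\varrho(\phi_{t,+}+\phi_{t,-})$.

Suppose that $n\ge C_1h^{-2}$. Call the cluster *typical* if each of its counts is within ten percent of its mean. This fails with probability at most $Ce^{-cn}$. In each task the two counts at an outer point have means $6n$ and $2n$, and the total count at the middle point has mean $n/2$.

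On a typical cluster, the intervals (9) at the outer points contain $[-1.8n,1.8n]$, whereas (11) gives $|\alpha_{t,\pm}|\le1.55n$. Thus $v$ satisfies all six subgradient conditions and is the unconstrained minimizer. Both outer points are classified correctly in both tasks.

*Step 3: the middle values.* We continue with such a typical cluster and omit the subscript $0$. The argument is symmetric in the sign of $\theta$, so let $\theta=1$. Let $t$ be the task with mean label $\gamma$ at the middle point, and let $Y$ be the sum of its labels there. The other task $s$ has $n_s\ge0.45n$ examples there, all positive. We know that $Y\ge-0.05n$ and

$$\alpha_s\ge0,\qquad v_s<1\Rightarrow\alpha_s=n_s,\qquad v_t<1\Rightarrow\alpha_t\ge Y.$$

Taking $\ell_0$ large makes $n$ large and $\tau$ small.

Suppose that $v_s\le0$. Then $\alpha_s=n_s$, and $(\Gamma\alpha)_s\le C$ by (11). Hence $\alpha_t\le C-n_s\le-0.2n$. Since $\alpha_t<0<\alpha_s$, we have $(\Gamma\alpha)_t\le(\Gamma\alpha)_s\le C$, and so $v_t<1$. This gives $Y\le\alpha_t\le-0.2n$, a contradiction. Therefore $v_s>0$.

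Next put $\Lambda=\min\{n,1/\tau\}$. Suppose that $Y\ge-c_1\Lambda$ and $v_t\le0$, where $c_1>0$ is a small constant. Then $\alpha_t\ge-c_1\Lambda$ and $(\Gamma\alpha)_t\le C$. Together with $\alpha_s\ge0$, these give

$$|\alpha_t|+\alpha_s\le C(1+c_1\Lambda).$$

For small $c_1$ and large $\ell_0$, this implies both $\alpha_s<n_s$ and, by (11), $v_s<1$. That is a contradiction. Hence task $t$ can err at the middle point of a typical cluster only if $Y<-c_1\Lambda$.

*Step 4: proof of (i).* Unconditionally, $Y$ is a sum of $N$ independent terms in $[-1,1]$, with mean $n\gamma/2$ and variance at most $n/2$. Bernstein's inequality gives

$$P(Y<-c_1\Lambda)\le\exp\big(-c(n\gamma+\Lambda)^2/n\big)\le\exp\big(-cn\gamma^2-ch^{-1/2}\big).$$

For the last step, $\Lambda^2/n=n\ge C_1h^{-2}$ if $\Lambda=n$, and $\gamma\Lambda\asymp h^{-1/2}$ otherwise. A cluster with $n\ge C_1h^{-2}$ therefore contributes to the expected excess error at most

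$$Cwe^{-cn}+w\gamma\,e^{-cn\gamma^2}e^{-ch^{-1/2}}\le\frac CN\Big(e^{-ch^{-2}}+h^{-7/2}e^{-ch^{-1/2}}\Big).$$

The sum over these clusters is $O(1/N)$. The remaining clusters have $h_\ell^{16}\le C/N$, so their total mass is $O(N^{-14/16})$. This proves (i).

*Step 5: proof of (ii).* Let $\ell=\ell(m)\ge\ell_0$ be the least index with $\ell\equiv t\pmod2$ and $mw_\ell\gamma_\ell^2\le1/4$. Then $h_\ell^{21}\ge c/m$, so

$$w_\ell\gamma_\ell=c_*h_\ell^{35/2}\ge cm^{-5/6}.$$

Let $F_m$ be the set of $\theta$ for which the algorithm errs at the point $\ell^2$ with probability at least $1/8$. On $F_m$ the expected excess error is at least $cm^{-5/6}$. By Lemma 3, $F_m$ contains at least one of any two sequences that differ only in coordinate $\ell$. Hence $F_m$ has probability at least $1/2$, even conditionally on all other coordinates. This proves the averaged bound.

Since $\ell(m)\to\infty$, the event $\limsup_mF_m$ has conditional probability at least $1/2$ given any finite set of coordinates. By Lévy's zero-one law it has probability one. (Lower bounds for individual distributions of this kind are studied in [18].)

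*Step 6: proof of (iii).* Use one cluster $\{-h,0,h\}$ with $w=h^{14}$ and $\gamma=h^{7/2}$. Split the remaining mass equally between the points $\pm1$, with mean labels $\pm1/2$. Let the environment range over $0<h\le h_0$, the sign $\theta$, and the choice of the task with mean label $\theta\gamma$. Lemma 3 with $h=\min\{h_0,(4m)^{-1/21}\}$ gives the lower bound.

Let $G$ now be the Gram matrix of the five points, and define

$$Ug=\Big(g_{-1},\ g_1,\ g_0,\ \frac{g_h-g_{-h}}{2h},\ \frac{g_h-2g_0+g_{-h}}{h^2}\Big).$$

As $h\to0$, the matrix $M=UGU^\top$ converges to the Gram matrix of the functionals $f(-1),f(1),f(0),f'(0),f''(0)$. This limit is nonsingular, because $\mathcal H_K$ contains every polynomial multiple of $e^{-x^2/(2\sigma^2)}$. From $G^{-1}=U^\top M^{-1}U$ we obtain three facts for small $h_0$.

- We have $\tau:=1/(G^{-1})_{00}\asymp h^4$. The ratio $\tau(G^{-1})_{x0}$ tends to $-1/2$ for $x=\pm h$ and to $0$ for $x=\pm1$.
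- Let $o=(-1,-1,0,1,1)$. By symmetry $G^{-1}o$ is odd. It has norm $O(h^{-2})$, since $\|Ug\|=O(h^{-1})$ for odd unit vectors $g$.
- For $x=\pm1$, some function of norm $O(1)$ equals $1$ at $x$ and vanishes at the other four points.

By the first two facts, fixing the four nonzero points at their Bayes labels gives (11) for all four of them, with $\zeta=0$. Steps 2–4 then bound the error by $C/N$ whenever $Nw\ge C_1h^{-2}$.

In the other case the cluster has mass $O(N^{-7/8})$, and only the points $\pm1$ need attention. Outside an event of probability $Ce^{-cN}$, the correct label has a majority of at least $cN$ at both points in both tasks. Suppose that $xf_t(x)\le0$ for $x=1$ or $x=-1$. Add to $g_t$ the function of the third fact, multiplied by $x$. The loss falls by at least $cN$. Comparison with the zero solution gives $\|g_t\|_K\le C\sqrt N$, so the penalty grows by at most $C\sqrt N$. For large $N$ this contradicts optimality. ∎

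**The proof of Theorem 4.** Use the construction of Section II-B with a net for $u$ only. In Step 2, draw the label from the current estimate $\hat\eta_s(x)$. Output the final $\hat\eta_t$ if $|S|=N$. Otherwise output the constant $1/2$, whose excess loss is at most $\log2<1$.

In the proof of Lemma 1, the $(k+1)$st label now contributes $\mathbb E\,\mathrm{kl}(\eta_s(x)\|\hat\eta_s(x))\le r(k)$. We obtain distributions $Q$ whose expected excess loss, averaged over the tasks, is at most $2r(N)$, and which satisfy

$$\mathbb E\,\mathrm{KL}(Q\|\Pi)\le B:=\sum_{k<N}r(k)+C_\kappa\Omega_u(N).$$

On $m'$ fresh examples, predict sequentially by the Bayes mixture with prior $\Pi$, as in [14]. By the variational formula, its cumulative logarithmic loss is at most the $Q$-average cumulative loss plus $\mathrm{KL}(Q\|\Pi)$. By convexity, the mean of its $m'$ prediction functions has expected average excess loss at most $2r(N)+B/m'$. Take $m'=\lceil B/r(N)\rceil$, and note that $n\le C_\kappa B/r(N)$. ∎
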